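# Estimating the fractional differencing coefficient from quantized observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The memory parameter $d$ of a Gaussian time series whose short-memory log-spectrum is analytic can be estimated with mean square error of order $\log(n)/n$. This paper determines how much of that accuracy survives rounding, censoring or clipping. We observe $G(X_1),\dots,G(X_n)$, where $G$ is a fixed monotone function which is constant on some interval but not everywhere, and $d$ ranges over $[d_1,d_2]\subset(-\frac12,\frac12)$. If $d_1\le0$, the minimax risk is of exact order $\log^{1+4|d_1|}(n)/n$, however fine the rounding. If $d_1>0$, it is asymptotically equal to the risk for exact data, constant included, and one bit per observation suffices. When $d_1<0$ and the Fourier coefficients of the short-memory log-spectrum decay hyperbolically, we obtain a lower bound with a polynomial loss, which is attained for sufficiently fast decay. Both lower bounds for $d_1<0$ rest on a total variation inequality for quantized Gaussian sequences.

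*Keywords:* antipersistence; clipped Gaussian processes; fractional differencing; minimax estimation; Wiener chaos

## 1. Introduction

Consider a centred stationary Gaussian sequence $\{X_t\}_{t\in\mathbb Z}$ with spectral density
$$f=\exp(dg+l),\qquad g(x)=-2\log|1-e^{ix}|=2\sum_{j\ge1}j^{-1}\cos(jx),\tag{1.1}$$
where $|d|<\frac12$ and $l$ is even and continuous. The sequence is persistent if $d>0$ and antipersistent if $d<0$.

The accuracy with which $d$ can be estimated depends on the smoothness of $l$. Giraitis *et al.* (1997) found the minimax rate under a Hölder condition at the zero frequency. Building on Moulines and Soulier (1999), Iouditsky *et al.* (2001) treated global smoothness conditions. When the Fourier coefficients of $l$ decay like $\exp(-\beta j^\alpha)$, they showed that the minimax mean square error is asymptotic to $p_n/n$, where
$$p_n=(\log(n)/2\beta)^{1/\alpha},\tag{1.2}$$
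and that the fractional exponential (FEXP) estimator comes arbitrarily close to this bound. The case $\alpha=1$ contains the FARIMA processes. Later developments include local polynomial estimators (Andrews and Sun 2004), lower bounds under second-order regular variation (Soulier 2009) and Bayesian procedures (Kruijer and Rousseau 2012).

These results assume that $X_t$ is recorded exactly. We ask how far those of Iouditsky *et al.* extend when only $G(X_t)$ is recorded, where $G$ might be the nearest integer, the positive part or the sign.

Correlations can be recovered from signs by the arcsine law (Van Vleck and Middleton 1966), and sign changes have been used to estimate the Hurst index in parametric models (Sinn and Keller 2011). One may also apply a semi-parametric estimator directly to $G(X_t)$. Under persistence this can be consistent, but the nonlinear terms in $G$ can slow it down (Dalla *et al.* 2006; Clausel *et al.* 2014). Antipersistence is generally absent from the spectrum of $G(X_t)$ altogether (Dittmann and Granger 2002). These findings concern particular statistics and do not bound the information in the record. We know of no earlier determination of the minimax risk for quantized observations.

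Our main result is the following. Let $G$ be monotone, and constant on some interval but not everywhere. Let $d$ range over $[d_1,d_2]$, with $-\frac12<d_1<d_2<\frac12$. On the exponential classes above, the minimax risk satisfies
$$R_n\asymp\frac{p_n^{1+4|d_1|}}{n}\quad(d_1\le0),\qquad\qquad R_n\sim\frac{p_n}{n}\quad(d_1>0).\tag{1.3}$$
Under persistence, the exact-data bound can thus be attained from one bit per observation. Under antipersistence, not even its order can be attained at any fixed precision, and ten decimal places give the same rate as one bit.

The exponent in (1.3) is what one would guess by treating the rounding error as independent white noise. That error is, however, a function of the signal, and a nonlinear estimator might conceivably exploit this. The likelihood, an $n$-dimensional Gaussian integral, is of little direct help. The lower bound of Section 2 uses instead the freedom to alter a Gaussian integration by parts inside an interval where $G$ is constant.

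The upper bound has a different obstacle. For $d$ near $\frac12$, averages of products of bits contain many Hermite components which converge more slowly than $n^{-1/2}$, as in the expansions of Dehling and Taqqu (1989) and Ho and Hsing (1996). In Section 3 we absorb the first two in a change of location and scale, and estimate the others from frequencies of bit patterns. Sections 4 and 5 contain the remaining proofs.

## 2. Minimax lower bounds

Write $\langle u\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}u$, $d_+=\max(d,0)$ and $d_-=\max(-d,0)$. The letters $c,C$ denote positive constants which may change from line to line and do not depend on $n$, $p$ or the member of the class considered.

Let $w$ be a positive sequence decreasing to zero. Following Iouditsky *et al.* (2001), let $\mathcal F(w,d_1,d_2)$ be the set of densities (1.1) with $d_1\le d\le d_2$ and
$$l(x)=\sqrt2\,\vartheta_0+2\sum_{j\ge1}\vartheta_j\cos(jx),\qquad\sum_{j\ge p}|\vartheta_j|\le w(p)\quad(p\ge0).$$
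Throughout, $-\frac12<d_1<d_2<\frac12$. For a measurable function $G$, put
$$R_n=\inf_{\hat d}\sup_{f\in\mathcal F(w,d_1,d_2)}E_f(\hat d-d)^2,$$
where $\hat d$ ranges over all functions of $G(X_1),\dots,G(X_n)$. We use the first assumption of that paper.

**Assumption 1.** There is a constant $c_w$ such that $w(p)\sum_{j=q}^{p-1}j^{-1}\le c_ww(q)$ whenever $1\le q<p$.

**Theorem 2.1.** *Suppose that Assumption 1 holds, that $d_1<0$, and that $G$ is constant on a non-empty open interval. Then, for all $n,p\ge1$,*
$$R_n\ge c\min\{w(p)^2,\ p^{1+4|d_1|}/n\}.$$

The theorem follows from an inequality proved in Section 4. Call $f$ *normalized* if $\langle f\rangle=1$. We associate with such an $f$ the unit-variance sequence with correlations $\rho_j=\langle fe^{ijx}\rangle$.

**Proposition 2.1.** *Let $G$ be constant on a non-empty open interval $I$. Let $f_0,f_1$ be normalized densities, each satisfying $\sum_j|\rho_j|\le M$ and $\langle1/f\rangle\le M$. The total variation distance between the two laws of $(G(X_t))_{1\le t\le n}$ is at most*
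$$C(I,M)\,\{n\langle(f_1-f_0)^2\rangle\}^{1/2}.$$

For exact data the relevant distance involves $f_1/f_0-1$. After quantization it involves only $f_1-f_0$, which is much smaller near a zero of the spectrum.

*Proof of Theorem 2.1.* We use the family of Iouditsky *et al.* with a smoothed cut-off. Let $\chi_1$ be a smooth non-decreasing function equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$, and set
$$g_p(x)=2\sum_{j\ge1}\chi_1(j/p)j^{-1}\cos(jx).$$
Two summations by parts give $|g_p(x)|\le C(px)^{-2}$. If $p|x|\le1$, splitting the sum at $1/|x|$ gives $|g_p(x)|\le C+2\log(1/p|x|)$.

Let $f_0=e^{d_1g}$ and $f_1=zf_0e^{\theta g_p}$, where $0<\theta\le|d_1|/2$ and $z$ makes the two variances equal. The bounds on $g_p$ imply
$$f_0|e^{\theta g_p}-1|\le C\theta p^{-2|d_1|}\min\{1,(p|x|)^{2|d_1|-2}\}.$$
Since $2|d_1|<1$, it follows for small $\theta$ that
$$|z-1|\le C\theta p^{-1-2|d_1|},\qquad\langle(f_1-f_0)^2\rangle\le C\theta^2p^{-1-4|d_1|}.$$

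Take $\theta=c_0\min\{w(p),(p^{1+4|d_1|}/n)^{1/2}\}$. The density $f_1$ has memory parameter $d_1+\theta$. Its coefficients satisfy $|\vartheta_0|\le C\theta$, $|\vartheta_j|\le\theta/j$ for $1\le j<p$, and $\vartheta_j=0$ otherwise. By Assumption 1, it belongs to the class if $c_0$ is small.

For $-\frac12<d<0$, the Taylor coefficients of $(1-y)^{-d}$ have absolute sum $2$. The Fourier coefficients of $e^l$ have absolute sum at most $e^{2w(0)}$. Hence Proposition 2.1 applies after rescaling by the common variance, with $M$ independent of $n$ and $p$. For small $c_0$ the total variation distance is at most $\frac12$, and Le Cam's two-point bound gives $R_n\ge\theta^2/16$. $\square$

Iouditsky *et al.* verify Assumption 1 in both of the following cases.

**Example 2.1** *Hyperbolic decay.* Let $w(p)=L(1+p)^{-\beta}$, with any $\beta>0$. Under the hypotheses of Theorem 2.1, the choice $p\asymp n^{1/(2\beta+1+4|d_1|)}$ gives
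$$R_n\ge cn^{-2\beta/(2\beta+1+4|d_1|)}.$$
The rate for exact data is $n^{-2\beta/(2\beta+1)}$.

**Example 2.2** *Exponential decay.* Let $w(p)=Le^{-\beta p^\alpha}$, with $\alpha,\beta>0$. Under the same hypotheses, $p=\lfloor p_n/2\rfloor$ gives $R_n\ge cp_n^{1+4|d_1|}/n$ for large $n$.

We also need the exact-data bound of Iouditsky *et al.* Their proof works near $d=0$, so we transfer it to positive $d$.

**Theorem 2.2.** *If $w(p)=Le^{-\beta p^\alpha}$ and $d_2>0$, then $\liminf_n nR_n/p_n\ge1$ for every $G$.*

*Proof.* We may take $G$ to be the identity. Fix a positive $d_0\in(d_1,d_2)$ and $\epsilon\in(0,1)$. Let $p=\lfloor(1-\epsilon)p_n\rfloor$ and $h=2\sum_{j\ge p}j^{-1}\cos(jx)$. For large $n$, the densities $f=\exp(d_0g+\theta h)$ with $|\theta|\le p/\sqrt n$ lie in the class.

The Fisher information $I_n(\theta)$ is half the squared Hilbert–Schmidt norm of multiplication by $h$, compressed to the polynomials of degree less than $n$ in $L^2(f\,dx/2\pi)$. If $(P_i)$ is an orthonormal basis of that space, then $2I_n(\theta)\le\langle h^2f\sum_i|P_i|^2\rangle$. Reproducing polynomials by the Dirichlet kernel and applying the Cauchy–Schwarz inequality gives $\sum_i|P_i|^2\le n\sigma_n(1/f)$, where $\sigma_n$ is the Fejér mean.

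The functions $1/f$ are uniformly Hölder of order $d_0$, so $|\sigma_n(1/f)-1/f|\le Cn^{-d_0}$. Therefore
$$I_n(\theta)\le n\sum_{j\ge p}j^{-2}+Cn^{1-d_0}\log^2p=(1+o(1))\,n/p.$$
A smooth prior on $|\theta|\le p/\sqrt n$ can be chosen with information $O(n/p^2)$. The van Trees inequality (Gill and Levit 1995) yields $R_n\ge(1+o(1))p/n$. Now let $\epsilon\to0$. $\square$

## 3. Minimax upper bounds: a one-bit estimator

Fix $\delta\in(0,\frac12)$, put $K=\lceil4/(1-2\delta)\rceil\ge5$, and let $f\in\mathcal F(w,-\delta,\delta)$.

**Assumption 2.** $w(p)=O(p^{-20K-1})$.

This bounds $l$ in $C^{20K}$ and holds for all exponential classes.

The estimator uses only the exceedances of one fixed level. After standardizing, we may suppose that $f$ is normalized and that the data are
$$B_t=\mathbf 1\{X_t+\mu>0\},\qquad1\le t\le n.$$
Here $\mu$ is unknown, and $|\mu|\le M$ for a constant $M$ determined by the level and the class. Let $\mathcal F^*$ be the set of normalized members of the class, multiplied by arbitrary factors in $[\frac12,2]$. Put $J=\lfloor n^{1/20}\rfloor$ and $N=n-2J$. A bar denotes an average over $J<t\le n-J$.

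For a function $F$ on $\{0,1\}^k$ and a positive definite matrix $R$, define
$$\Psi_F(R,\mu)=EF\big((\mathbf 1\{Y_i+\mu>0\})_{i\le k}\big),\qquad Y\sim N(0,R).$$
For $\lambda=(\mu,\zeta_3,\dots,\zeta_K)$, define
$$\Theta_F(R,\lambda)=\Big(1+\sum_{m=3}^K\zeta_m\partial_\mu^m\Big)\Psi_F(R,\mu).$$
The parameters $\zeta_m$ will account for the slowly converging Hermite components. Let $\Theta$ be the vector of the $\Theta_F$ as $F$ ranges over the indicators of the points of $\{0,1\}^K$. Write $\psi(\rho,\lambda)$ for $\Theta_F$ when $F$ is the product of two bits and $R$ is the $2\times2$ correlation matrix with off-diagonal entry $\rho$.

**Lemma 3.1.** *There exist $\epsilon_0,\epsilon_1>0$ and an integer $\ell\ge1$ with the following properties.*

*(i) $\Theta$ is bi-Lipschitz on the set $\mathcal U$ of pairs $(R,\lambda)$ such that $R$ is a correlation matrix with off-diagonal entries bounded by $\epsilon_0$, $|\mu|\le M+1$ and $|\zeta|\le\epsilon_0$.*

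*(ii) For these $\lambda$ and $|\rho|\le1-\epsilon_1$, we have $\partial_\rho\psi\ge c$.*

*(iii) Throughout the class, $|\rho_j|\le1-2\epsilon_1$ for $j\ne0$, and $|\rho_j|\le\epsilon_0/2$ for $|j|\ge\ell$.*

The estimator is built in three steps.

*Step 1: calibration.* Choose $(\hat R,\hat\lambda)\in\mathcal U$ so that $\Theta(\hat R,\hat\lambda)$ is closest to the empirical distribution of $(B_t,B_{t+\ell},\dots,B_{t+(K-1)\ell})$. For $1\le|j|\le J$, let $\hat\rho_j$ minimize $|\psi(\rho,\hat\lambda)-\overline{B_tB_{t+j}}|$ over $|\rho|\le1-\epsilon_1$.

*Step 2: pilot estimate.* Let $\tilde f$, with memory parameter $\tilde d$, minimize
$$\max_{1\le j\le J}\big|\langle\tilde f\,(1-\cos jx)\rangle-(1-\hat\rho_j)\big|$$
over the compact set $\mathcal F^*$.

*Step 3: correction.* Fix $\epsilon>0$ and put $A=16K$. Choose $\chi_0\in C_c^\infty(1,\infty)$ whose $A$th derivative $\chi$ satisfies $\int\chi(u)u^{-1}du=1$ and $\|\chi\|_2<1+\epsilon$. This is possible because such derivatives are dense in $L^2(1,\infty)$: a function orthogonal to all of them is a polynomial. For a large integer $p$, set
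$$\kappa(x)=z_pp^A|1-e^{ix}|^A\sum_{j\ge1}\chi_0(j/p)\cos(jx)=\sum_{j>p}\kappa_j\cos(jx),$$
where $z_p$ is chosen so that $\langle\kappa g\rangle=\sum_j\kappa_j/j=1$. The $\kappa_j$ are scaled $A$th differences of $\chi_0$. Thus $z_p\to1$, $\max_j|\kappa_j|\le C$ and $\sum_j\kappa_j^2\sim p\|\chi\|_2^2$.

Let $\tilde k_j$ be the Fourier coefficients of $\kappa/\tilde f$. The estimator $\hat d$ is the point of $[-\delta,\delta]$ nearest to
$$\check d=\tilde d+\sum_{1\le|j|\le J}\tilde k_j(\hat\rho_j-1).\tag{3.1}$$
This is a one-step correction in which $\kappa$ replaces the FEXP regression weights.

In the next three statements, Assumption 2 holds, $p\to\infty$ and $p\le n^{1/(20K)}$. All bounds are uniform in $f$ and $|\mu|\le M$. For random variables, $\|\cdot\|_q$ is the $L^q$ norm. The leading stochastic term is the average of a centred stationary sequence $Z_t$, defined in (5.10).

**Proposition 3.1.** $\ \|\hat d-d\|_2\le\|\bar Z\|_2+Cw(p)+o(p^{1/2+2d_-}n^{-1/2})$.

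**Proposition 3.2.** *With $e(d)=2d_--2(1-2\delta)d_+$,*
$$\sqrt n\,\|\bar Z\|_2\le\Big(\sum_j\kappa_j^2\Big)^{1/2}+Cp^{1/2+e(d)}+o(p^{1/2+2d_-}).$$

Lemma 3.1 and the two propositions are proved in Section 5. Adding the two bounds gives the following.

**Theorem 3.1 (Upper bound).** *For all sufficiently large $n$,*
$$\|\hat d-d\|_2\le\sqrt{p/n}\,\big(1+\epsilon+Cp^{e(d)}\big)+Cw(p),$$
*where $C$ depends only on $\epsilon$, $\delta$, $w$ and $M$.*

**Corollary 3.1.** *Let $G$ be monotone, and constant on a non-empty open interval but not everywhere.*

*(i) If $w(p)=Le^{-\beta p^\alpha}$ with $\alpha,\beta,L>0$, then (1.3) holds.*

*(ii) If $d_1<0$ and $w(p)=L(1+p)^{-\beta}$ with $\beta\ge20K+1$, where $K$ corresponds to $\delta=\max(|d_1|,|d_2|)$, then $R_n\asymp n^{-2\beta/(2\beta+1+4|d_1|)}$.*

*Proof.* Since $G$ is monotone and not constant, $G(X_t)$ almost surely determines whether $X_t$ exceeds a certain fixed level. So Theorem 3.1 applies.

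In (i), take $p=\lceil p_n\rceil$, for which $w(p)\le L/\sqrt n$. If $d_1\le0$, then $e(d)\le2|d_1|$. If $d_1>0$, then $p^{e(d)}\to0$ uniformly on $[d_1,d_2]$, and $\epsilon$ is arbitrary. In (ii), take $p$ as in Example 2.1. The matching lower bounds are Theorems 2.1 and 2.2. $\square$

**Remarks.**

(i) When $d_1>0$, the proof also applies to the identity function. The one-bit and exact-data minimax risks are therefore asymptotically equal on the exponential classes. The error term $p_n^{e(d)}$ decays only logarithmically in $n$, so this does not imply a small loss at ordinary sample sizes.

(ii) We have not determined the constant for $d_1\le0$, or whether the bound of Example 2.1 is attained for smaller $\beta$. The estimator depends on $w$, and adaptation to unknown smoothness is not treated.

## 4. Proof of Proposition 2.1

Let $f$ be normalized, with $\langle1/f\rangle\le M$. A trigonometric polynomial $P$ with constant coefficient one satisfies $1\le\langle|P|^2f\rangle\langle1/f\rangle$. Hence the variance of $X_t$ given any other coordinates is at least $1/M$. For the covariance matrix $R$ of any finite set of distinct coordinates, this gives
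$$|(R^{-1})_{tu}|\le M.\tag{4.1}$$

**Lemma 4.1.** *Assume (4.1). Let $2\le k\le4$, and let $F_1,\dots,F_k$ be measurable functions bounded in modulus by a fixed polynomial. For any times $t_1,\dots,t_k$, repetitions allowed,*
$$|\operatorname{cum}(F_1(X_{t_1}),\dots,F_k(X_{t_k}))|\le C\sum_T\prod_{\{i,j\}\in T}|\rho_{t_i-t_j}|,$$
*where $T$ ranges over the trees on $\{1,\dots,k\}$.*

*Proof.* By (4.1), the covariance matrix of the distinct coordinates has smallest eigenvalue at least $1/(4M)$. Call a pair of distinct times weak if its correlation has modulus at most $1/(32M)$, and strong otherwise. If the weak correlations are moved independently towards zero, the matrix remains uniformly positive definite. Differentiating the Gaussian density shows that the cumulant is a smooth function of these correlations, with bounded derivatives.

Write the cumulant as the sum, over sets $E$ of weak pairs, of its mixed difference in the correlations belonging to $E$, the other weak correlations being set to zero. The term indexed by $E$ is at most $C\prod_E|\rho|$. By independence, it vanishes unless $E$ and the strong pairs together connect all the times. In that case choose a spanning tree. Its strong edges have weights bounded below, and repeated times can be attached by edges of weight one. $\square$

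*Proof of Proposition 2.1.* The densities $(1-\theta)f_0+\theta f_1$, $0\le\theta\le1$, satisfy the same hypotheses as $f_0$ and $f_1$. Let $R$ be the corresponding $n\times n$ correlation matrix, $\varphi_R$ the Gaussian density, and $c_{tu}=dR_{tu}/d\theta$. Let $F$ be the indicator of an event determined by $G(x_1),\dots,G(x_n)$. By the identity of Plackett (1954),
$$\frac d{d\theta}EF=\sum_{t<u}c_{tu}\int F\,\partial_t\partial_u\varphi_R.\tag{4.2}$$

We first modify the integrand. Choose $\omega\in C_c^\infty(I)$ with $E\omega(X_t)=1$ and $E\omega'(X_t)=E\omega''(X_t)=0$. This is possible because $1$, $x$ and $x^2-1$ are linearly independent on $I$. Put $v=1-\omega$ and
$$m_{tu}=E\,v(X_t)v(X_u),\qquad q_{tu}(x)=v(x_t)v(x_u)-m_{tu}\,\omega(x_t).$$
Then $Eq_{tu}=0$, and $|m_{tu}|\le C|\rho_{t-u}|$ by Lemma 4.1.

The function $1-q_{tu}$ is a sum of smooth terms, each containing a factor $\omega(x_t)$ or $\omega(x_u)$. Since $F$ does not vary with a coordinate while that coordinate lies in $I$, integration in that coordinate gives
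$$\int F\,\partial_t\partial_u\{(1-q_{tu})\varphi_R\}=0.$$
Thus (4.2) equals $E(FW)$, where
$$W=\sum_{t<u}c_{tu}\,\varphi_R^{-1}\partial_t\partial_u(q_{tu}\varphi_R).$$
It suffices to show that $EW^2\le C\sum_{t<u}c_{tu}^2$, because this sum is at most $n\langle(f_1-f_0)^2\rangle$.

We write $W$ as a Gaussian divergence, a device used for the scores of diffusions by Gobet (2001). Let $\mathcal H$ be the Hilbert space spanned by the $X_t$. Denote by $\mathbf x_t$ and $\mathbf y_t$ the variables $X_t$ and $(R^{-1}X)_t$, regarded as vectors of $\mathcal H$. Let $\nabla=\sum_t\mathbf x_t\partial_t$ be the Malliavin derivative, with adjoint $\nabla^*$. Since the two bases are dual,
$$W=(\nabla^*)^2U,\qquad U=\sum_{t<u}c_{tu}\,q_{tu}\ \mathbf y_t\otimes\mathbf y_u.$$
On the $k$th Wiener chaos, $(\nabla^*)^2$ multiplies the squared norm by at most $(k+1)(k+2)$, while $\nabla$ and $\nabla^2$ multiply it by $k$ and $k(k-1)$. As $EU=0$, only $k\ge1$ occurs, and so
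$$EW^2\le6E\|\nabla U\|^2+E\|\nabla^2U\|^2.\tag{4.3}$$

Treat the two terms of $q_{tu}$ separately, and expand the squared norms as sums over $(t,u)$ and $(t',u')$. The inner products of the vectors $\mathbf y$ are bounded by (4.1). Each summand also contains at least one correlation joining $\{t,u\}$ to $\{t',u'\}$, which comes from an inner product of vectors $\mathbf x$.

For the term $v(x_t)v(x_u)$, the remaining factor is the expectation of a product of four functions chosen among $v,v',v''$. These are all centred, so the expectation is a sum of three products of covariances and one cumulant. For the term $m_{tu}\omega(x_t)$, the remaining factor is $O(|\rho_{t-u}\rho_{t'-u'}|)$. The pairs $\{t,u\}$ and $\{t',u'\}$ form a tree together with any joining edge. By Lemma 4.1, the coefficient of $|c_{tu}c_{t'u'}|$ is therefore at most a constant times
$$|\rho_{t-t'}\rho_{u-u'}|+|\rho_{t-u'}\rho_{u-t'}|+\sum_T\prod_T|\rho|,$$
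where $T$ ranges over trees on the four labels.

This symmetric kernel has row sums at most $CM^2$. Schur's test now bounds (4.3) by $C\sum_{t<u}c_{tu}^2$. Integration over $\theta$ completes the proof. $\square$

## 5. Proofs of Lemma 3.1 and Propositions 3.1 and 3.2

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $H_m$ for the monic Hermite polynomials, and $\Delta$ for the difference operator. Put $a_h=(1+|h|)^{2d-1}$.

For $h\ge1$, the Fourier coefficients of $e^{dg}$ are
$$\pi^{-1}\Gamma(1-2d)\sin(\pi d)\,\Gamma(h+d)/\Gamma(h+1-d).$$
Those of $e^l$ are $O(|h|^{-20K})$. Differencing and convolving gives
$$|\Delta^i\rho_h|\le Ca_h(1+|h|)^{-i},\qquad0\le i\le10.\tag{5.1}$$
The same holds for the Fourier coefficients of each member of $\mathcal F^*$, with its own $d$. Also $\langle1/f\rangle\le C$, so (4.1) holds with a uniform constant.

*Proof of Lemma 3.1.* Consider a direction $(\dot R,\dot\mu,\dot\zeta)$ annihilated by the derivative of $\Theta$ at $(\mathrm{Id},\mu,0)$. By linearity, it is also annihilated by the derivative of $\Theta_F$ for $F=\prod_{i\in E}(B_i-\Phi(\mu))$, where $E\subset\{1,\dots,K\}$ and the centring constant is held fixed.

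For this $F$, we have $\Psi_F(\mathrm{Id},\mu+y)=(\Phi(\mu+y)-\Phi(\mu))^{|E|}$. The derivative in $R_{ij}$ at $(\mathrm{Id},\mu)$ is $\varphi(\mu)^2$ if $E=\{i,j\}$, and zero otherwise. Taking $|E|=K,K-1,\dots,3$ in turn gives $\dot\zeta=0$. Then $|E|=2$ gives $\dot R=0$, and $|E|=1$ gives $\dot\mu=0$.

So the derivative is injective along the compact segment $\{(\mathrm{Id},\mu,0):|\mu|\le M+1\}$, on which $\Theta$ itself is injective. By compactness, $\Theta$ is bi-Lipschitz on a neighbourhood of the segment, which proves (i).

The bound (4.1) provides $\epsilon_1$. At $\zeta=0$, $\partial_\rho\psi$ is a bivariate normal density, so (ii) holds after decreasing $\epsilon_0$. Finally, (5.1) provides $\ell$. $\square$

We next isolate the slow components of an empirical average. Let $F$ be a function of $(B_i)_{i\in S}$ bounded by a fixed constant, where $0\in S\subset[-D,D]$, $D\ge1$ and $|S|\le K$. Let $F_t$ be its shift and $R_S$ the correlation matrix of $(X_i)_{i\in S}$. Define
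$$\xi_t[F]=F_t-\sum_{m=0}^K\frac{H_m(X_t)}{m!}\,\partial_\mu^m\Psi_F(R_S,\mu).$$
Let $|F|_1$ be the sum of the moduli of the coefficients of the $X_i$ in the first chaos of $F$.

**Lemma 5.1.** *For two such functions $F,F'$ and $|h|\ge4D$,*
$$|\operatorname{cov}(\xi_0[F],\xi_h[F'])|\le C(D/h)^2\big(a_h^2+|F|_1|F'|_1a_h\big).\tag{5.2}$$
*Moreover, $\|\bar\xi[F]\|_q\le C_q\sqrt{D/n}$ for every $q\ge2$.*

*Proof.* The $m$th chaos of $F$ is $m!^{-1}\sum_{\mathbf i\in S^m}c_{\mathbf i}:\!X_{i_1}\cdots X_{i_m}\!:$, where the colons denote the Wick product and $c_{\mathbf i}$ is the corresponding mixed derivative of $EF$ in the means. For $m\le K$ these coefficients are bounded, and they sum to $\partial_\mu^m\Psi_F$.

Subtracting $H_m(X_0)={}:\!X_0^m\!:$ and telescoping writes the $m$th chaos of $\xi_0[F]$ as a bounded combination of Wick monomials, each with one factor $X_i-X_0$. In the covariance of two such monomials at lag $h$, every pairing contains one second difference or two first differences of $\rho$. By (5.1), it is $O(a_h^mD^2/h^2)$.

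Let $F_t^>$ be the part of $F_t$ of chaos order greater than $K$. Let $\mathcal H_t$ be the span of the Gaussian variables on which $F_t$ depends. For $|h|\ge4D$, the largest canonical correlation between two such spaces at lag $h$ is at most $Ca_h$, by (4.1). The covariance of the high-order parts is thus at most $Ca_h^{K+1}\le Ca_h^2h^{-2}$. This proves (5.2). Using the trivial bound for $|h|<4D$, we obtain the case $q=2$.

Hypercontractivity extends this moment bound to all $q$ for the chaoses of order at most $K$. For the rest we follow Nourdin and Nualart (2020). Let $\mathcal N$ be the number operator. Meyer's inequalities (Nualart 2006, Section 1.5) imply that $\|Y\|_q$ and $\|\nabla^k\mathcal N^{-k/2}Y\|_q$ are comparable, with constants depending only on $k$ and $q$, when $Y$ has no chaos of order less than $k$.

Apply this with $k=K+1$ to each $F_t^>$ and to their sum. The variable $u_t=\nabla^k\mathcal N^{-k/2}F_t^>$ takes values in $\mathcal H_t^{\otimes k}$ and is bounded in $L^q$. If $\varrho_{tt'}$ is the largest canonical correlation between $\mathcal H_t$ and $\mathcal H_{t'}$, then $|\sum_tu_t|^2\le\sum_{t,t'}\varrho_{tt'}^k|u_t||u_{t'}|$. Minkowski's inequality in $L^{q/2}$ gives
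$$\Big\|\sum_tF_t^>\Big\|_q^2\le C\sum_{t,t'}\varrho_{tt'}^k\le CND.\qquad\square$$

Put $\nu=1/(4K+2)$ and $\eta_m=\overline{H_m(X_t)}$. Let $\Omega$ be the event that $|\eta_m|\le n^{-2\nu m}$ for $1\le m\le K$, and that $|\bar\xi[F]|\le n^{-0.45}$ for all the $O(J)$ functions $F$ averaged in Step 1.

Since $a_h\le(1+|h|)^{-1/K}$, we have $\|\eta_m\|_2^2\le Cn^{-m/K}\log n$. Also $\sqrt{J/n}\le n^{-0.475}$. Hypercontractivity, Lemma 5.1 and Markov's inequality with a large exponent show that $P(\Omega^c)=O(n^{-2})$.

**Lemma 5.2.** *On $\Omega$ there are random $\tau$ and $\lambda'$, with $|\tau|+|\lambda'-(\mu,0)|\le Cn^{-2\nu}$, such that every $F$ averaged in Step 1 satisfies*
$$\bar F=\Theta_F(R_S',\lambda')+\bar\xi[F]+O(n^{-1/2-\nu}).$$
*Here $R_S'$ is formed from the correlations $\rho_j'=(\rho_j+\tau)/(1+\tau)$.*

*Proof.* With $P(z)=\sum_{m=0}^K\eta_mz^m/m!$, we have $\bar F=P(\partial_\mu)\Psi_F(R_S,\mu)+\bar\xi[F]$. Put $\tau=\eta_2-\eta_1^2$, and let $Q$ be the Taylor polynomial of degree $K$ of $P(z)\exp(-\eta_1z-\tau z^2/2)$. Then $Q=1+\sum_{m=3}^KQ_mz^m$, with $Q_m=O(n^{-2\nu m})$.

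Consider
$$y\longmapsto Q(y\partial_\mu)\Psi_F(R_S+y^2\tau\mathbf{11}^{\mathsf T},\ \mu+y\eta_1),\qquad0\le y\le1.$$
Differentiation of $\Psi_F$ in the direction $\mathbf{11}^{\mathsf T}$ equals $\frac12\partial_\mu^2$. The Taylor polynomial of degree $K$ of this function is therefore $P(y\partial_\mu)\Psi_F(R_S,\mu)$. Its next derivative is $O(n^{-2\nu(K+1)})=O(n^{-1/2-\nu})$.

Set $y=1$ and divide the Gaussian vector and its mean by $\sqrt{1+\tau}$, which leaves the bits unchanged. The claim follows with $\mu'=(\mu+\eta_1)/\sqrt{1+\tau}$ and $\zeta_m'=Q_m(1+\tau)^{-m/2}$. $\square$

We record some bounds for the Fourier coefficients $k_j$ of $\kappa/f$. By Poisson summation, the $i$th derivative of $\sum_j\chi_0(j/p)\cos(jx)$ is $O(p^{1+i}(1+p|x|)^{-m})$ on $[-\pi,\pi]$, for every $m$. Leibniz's rule shows that the $i$th derivative of $\kappa/f$ has $L^1$ norm $O(p^{i-2d})$ for $i\le A$. Hence
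$$|k_j|\le Cp^{-2d}(1+|j|/p)^{-A},\qquad\sum_jk_j=0,\qquad|\kappa(x)|\le Cp\min\{(px)^2,(px)^{-2}\}.\tag{5.3}$$
The first two statements also hold for $\tilde k$, with $\tilde d$ in place of $d$.

Set
$$\gamma=\frac1{5K},\qquad s=p^{1+\gamma},\qquad s'=p^{1+3\gamma},\qquad\Lambda=(s')^{2d_+}\log p.$$
Then $\sum_{|h|\le3s'}a_h\le C\Lambda$. Since $\gamma(A-3)>3$ and $2\delta+9\gamma<1$,
$$\sum_{|j|>s}j^2|k_j|\le Cp^{-2d},\qquad p^{-4d}\Lambda^3=o(p^{1+4d_-}).\tag{5.4}$$
For any bounded Lipschitz function $u$, subtracting $u(0)$ and using $\sum_jk_j=0$ gives
$$\Big|\sum_{1\le|j|\le s}k_ju(\rho_j)\Big|\le Cp^{-2d}\Lambda.\tag{5.5}$$

*Proof of Proposition 3.1.* The event $\Omega^c$ contributes $O(n^{-1})$ to $\|\hat d-d\|_2$. We work on $\Omega$, and restrict all norms to it.

*The calibration.* Put $e_j=\hat\rho_j-\rho_j'$. Lemmas 3.1 and 5.2 bound $|\hat\lambda-\lambda'|$ by $C\max_F|\bar\xi[F]|+Cn^{-1/2-\nu}$, the maximum being over the $2^K$ pattern indicators. They also show that the minimum defining $\hat\rho_j$ is zero for large $n$. With Lemma 5.1, this gives
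$$\|\hat\lambda-\lambda'\|_2\le Cn^{-1/2},\qquad\|e_j\|_2\le C\sqrt{|j|/n},\qquad|e_j|+|\hat\lambda-\lambda'|\le Cn^{-0.45}.\tag{5.6}$$
Let $\psi_\rho(\rho)$ and $\psi_\lambda(\rho)$ be the partial derivatives of $\psi$ at $(\rho,\mu,0)$. The mean value theorem yields
$$e_j=\frac{\bar\xi[B_0B_j]-\psi_\lambda(\rho_j)\cdot(\hat\lambda-\lambda')}{\psi_\rho(\rho_j)}+O_{L^2}(|j|^{1/2}n^{-1/2-\nu}).\tag{5.7}$$

*The pilot.* The density $f'=f/(1+\tau)$ lies in $\mathcal F^*$ and satisfies $\langle f'(1-\cos jx)\rangle=1-\rho_j'$. By (5.6), the Fourier coefficients of $|1-e^{ix}|^{10}(\tilde f-f')$ are $O(n^{-0.45})$ for $|j|\le J-5$. By (5.1), the others are $O(j^{-10})$. This function is therefore uniformly $O(n^{-0.4})$.

Write $\log(\tilde f/f')=(\tilde d-d)g+v$, where $v$ is bounded in $C^{80}$, and put $x_0=n^{-1/220}$. Since $|1-e^{ix}|^{10}f'\ge c|x|^{11}$,
$$(\tilde d-d)g+v=O(n^{-0.35})\qquad(x_0\le|x|\le\pi).$$
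Take the 80th forward difference with step $2x_0$, based at $x_0$. That of $v$ is $O(x_0^{80})=O(n^{-0.35})$. That of $g$ converges to a non-zero constant, because the 80th derivative of the logarithm has constant sign. Thus $\tilde d-d=O(n^{-0.35})$, and $v=O(n^{-0.35}\log n)$ for $|x|\ge x_0$. The same difference, based at points of $[-x_0,x_0]$, extends the last bound to all $x$. For large $n$,
$$|\tilde d-d|+\|v\|_\infty\le n^{-1/3}.\tag{5.8}$$

*The correction.* Since $\sum_j\tilde k_j=0$, $\langle\kappa\rangle=0$ and $\langle\kappa g\rangle=1$, (5.8) gives
$$\sum_{j\in\mathbb Z}\tilde k_j(\rho_j'-1)=\langle\kappa f'/\tilde f\rangle=d-\tilde d-\langle\kappa v\rangle+O(pn^{-2/3}).$$
Here $|\langle\kappa v\rangle|\le Cw(p)$, and the terms with $|j|>J$ contribute $O(p^{A+1}J^{1-A})=o(n^{-1/2})$. Consequently
$$\check d-d=\sum_{1\le|j|\le J}\tilde k_je_j+O(w(p))+o(n^{-1/2}).\tag{5.9}$$

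By (5.8), $\tilde k$ obeys the bound in (5.3) with the true $d$. So (5.6) and the tail estimate in (5.4) show that the terms with $|j|>s$ contribute $O_{L^2}(p^{-2d}n^{-1/2})$. Also
$$|\tilde k_j-k_j|\le\langle|\kappa|\,|1/\tilde f-1/f|\rangle\le Cpn^{-2\nu}.$$
For $|j|\le s$, we may thus replace $\tilde k_j$ by $k_j$, and $e_j$ by the main term of (5.7), at a cost of $O_{L^2}(p^3n^{-1/2-\nu})=o_{L^2}(n^{-1/2})$. By (5.5) and (5.6), the term in $\hat\lambda-\lambda'$ then contributes $O_{L^2}(p^{-2d}\Lambda n^{-1/2})$.

Finally, let $V_t=(B_t-\Phi(\mu))/\varphi(\mu)$, regarded as a fixed affine function of $B_t$. Linearity and telescoping give
$$\bar\xi[B_0B_j]=\varphi(\mu)^2\,\bar\xi[V_0V_j]+2\Phi(\mu)\,\bar\xi[B_0]+O(|j|/n).$$
The last term is negligible. By (5.5), the middle term contributes $O_{L^2}(p^{-2d}\Lambda n^{-1/2})$. What remains is the average of
$$Z_t=\sum_{1\le|j|\le s}b_j\,\xi_t[V_0V_j],\qquad b_j=k_j\,\varphi(\mu)^2/\psi_\rho(\rho_j).\tag{5.10}$$
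By (5.4), all the errors have the stated order. $\square$

*Proof of Proposition 3.2.* Since $\psi_\rho(0)=\varphi(\mu)^2$, we have $b_j=k_j(1+O(|\rho_j|))$ for $1\le|j|\le s$. Put $b_j=0$ for $|j|>s$ and $b_0=-\sum_{j\ne0}b_j$. The sequence $b$ is even and has sum zero, and
$$\max_{j\ne0}|b_j|\le Cp^{-2d},\qquad\sum_j|b_j|\le Cp^{1-2d},\qquad|b_0|\le Cp^{-2d}\Lambda.$$

Let $r_h=EV_0V_h$. For $h\ne0$ this is a smooth function of $\rho_h$, of the form $\rho_h+O(\rho_h^2)$. It therefore satisfies (5.1) for $i\le2$. By (5.5),
$$Z_t=\sum_{j\ne0}b_j(V_tV_{t+j}-r_j)-\sum_{m=1}^Kc_mH_m(X_t),\qquad|c_m|\le Cp^{-2d}\Lambda.$$
We compare $\operatorname{cov}(Z_0,Z_h)$ with
$$\Gamma_h=\sum_{j,j'\in\mathbb Z}b_jb_{j'}(r_hr_{h+j'-j}+r_{h+j'}r_{h-j})=r_h(b*b*r)_h+(b*r)_h^2.$$

*Lags $|h|\le s'$.* The difference consists of the following terms. Their sums over $h$ are bounded using Lemma 4.1 and $\sum_{|h|\le3s'}a_h\le C\Lambda$.

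- Fourth cumulants of $V$ contribute at most $C(p^{-2d})^2\Lambda^3$.
- The cumulants $\operatorname{cum}(V_0,V_j,H_m(X_h))$, and the terms of $\Gamma_h$ with exactly one of $j,j'$ zero, contribute at most $C(p^{-2d}\Lambda)p^{-2d}\Lambda^2$.
- Covariances of the Hermite terms, and the term $j=j'=0$, contribute at most $C(p^{-2d}\Lambda)^2\Lambda$.

The total is $O(p^{-4d}\Lambda^3)$.

*Lags $|h|>s'$.* As $b$ has sum zero, $|\Gamma_h|\le Cp^{2-4d}(s/h)^2a_h^2$. The first-chaos coefficients of $V_0V_j$ are smooth functions of $\rho_j$ which vanish at zero, so $|V_0V_j|_1\le C|\rho_j|$. By (5.2),
$$\sum_{|h|>s'}\big(|\Gamma_h|+|\operatorname{cov}(Z_0,Z_h)|\big)\le Cp^{2-4d}s^2(s')^{4d-3}+Cp^{-4d}\Lambda^2s^2(s')^{2d-2}\le Cp^{1-\gamma}+Cp^{-4d}\Lambda^3.$$

The weights $1-|h|/N$ in the variance of an average change the sum of $\Gamma_h$ over $|h|\le s'$ by $O(p^7/n)=o(1)$. By (5.4),
$$N\|\bar Z\|_2^2=\sum_h\Gamma_h+o(p^{1+4d_-}).\tag{5.11}$$

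*The main term.* Write the spectral density of $V$ as $f_V=f+f_2$. The Fourier coefficients of $f_2$ are $O(a_h^2)$, with differences $O(a_h^2/(1+|h|))$. Splitting its Fourier series at $1/|x|$ and summing by parts gives
$$|f_2(x)|\le C\sum_{0\le h\le1/|x|}a_h^2+C|x|^{1-4d}\le C|x|^{-4\delta d_+},$$
where the last step uses $4\delta(1-\delta)<1$. In particular, $f_V\le C|x|^{-2d_+}$.

The polynomial $b(x)=\sum_jb_je^{ijx}$ vanishes to second order at zero, so $bf_V$ is bounded. Parseval's identity, with Fejér summation for the first term of $\Gamma_h$, gives $\sum_h\Gamma_h=2\langle(bf_V)^2\rangle$. Decompose
$$bf_V=\kappa+\kappa f_2/f+(b-\kappa/f)f_V.$$
For the first term, $2\langle\kappa^2\rangle=\sum_j\kappa_j^2$. For the second, $|f_2/f|\le C|x|^{-e(d)}$, so (5.3) gives $\langle(\kappa f_2/f)^2\rangle\le Cp^{1+2e(d)}$.

For the third, (5.4) gives
$$|b(x)-\kappa(x)/f(x)|=\Big|\sum_{j\ne0}(b_j-k_j)(\cos jx-1)\Big|\le Cp^{-2d}\Lambda\min(1,s^2x^2).$$
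Since $\min(1,s^2x^2)^2\le(s|x|)^{2d_+}$ and $|x|^{-2d_+}$ is integrable, the mean square of the third term is $O(p^{-4d}\Lambda^3)$. The triangle inequality, (5.4) and (5.11) complete the proof. $\square$

## References

Andrews, D.W.K. and Sun, Y. (2004) Adaptive local polynomial Whittle estimation of long-range dependence. *Econometrica*, **72**, 569–614.

Clausel, M., Roueff, F., Taqqu, M.S. and Tudor, C. (2014) Wavelet estimation of the long memory parameter for Hermite polynomial of Gaussian processes. *ESAIM Probab. Statist.*, **18**, 42–76.

Dalla, V., Giraitis, L. and Hidalgo, J. (2006) Consistent estimation of the memory parameter for nonlinear time series. *J. Time Ser. Anal.*, **27**, 211–251.

Dehling, H. and Taqqu, M.S. (1989) The empirical process of some long-range dependent sequences with an application to U-statistics. *Ann. Statist.*, **17**, 1767–1783.

Dittmann, I. and Granger, C.W.J. (2002) Properties of nonlinear transformations of fractionally integrated processes. *J. Econometrics*, **110**, 113–133.

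Gill, R.D. and Levit, B.Y. (1995) Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, **1**, 59–79.

Giraitis, L., Robinson, P.M. and Samarov, A. (1997) Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long range dependence. *J. Time Ser. Anal.*, **18**, 49–61.

Gobet, E. (2001) Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. *Bernoulli*, **7**, 899–912.

Ho, H.-C. and Hsing, T. (1996) On the asymptotic expansion of the empirical process of long-memory moving averages. *Ann. Statist.*, **24**, 992–1024.

Iouditsky, A., Moulines, E. and Soulier, P. (2001) Adaptive estimation of the fractional differencing coefficient. *Bernoulli*, **7**, 699–731.

Kruijer, W. and Rousseau, J. (2012) Bayesian semi-parametric estimation of the long-memory parameter under FEXP-priors. arXiv:1202.4863.

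Moulines, E. and Soulier, P. (1999) Broadband log-periodogram regression of time series with long-range dependence. *Ann. Statist.*, **27**, 1415–1439.

Nourdin, I. and Nualart, D. (2020) The functional Breuer–Major theorem. *Probab. Theory Related Fields*, **176**, 203–218.

Nualart, D. (2006) *The Malliavin Calculus and Related Topics*, 2nd edn. Berlin: Springer.

Plackett, R.L. (1954) A reduction formula for normal multivariate integrals. *Biometrika*, **41**, 351–360.

Sinn, M. and Keller, K. (2011) Estimation of ordinal pattern probabilities in Gaussian processes with stationary increments. *Comput. Statist. Data Anal.*, **55**, 1781–1790.

Soulier, P. (2009) Best attainable rates of convergence for the estimation of the memory parameter. arXiv:0906.0180.

Van Vleck, J.H. and Middleton, D. (1966) The spectrum of clipped noise. *Proc. IEEE*, **54**, 2–19.
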